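# Notes on Strict Versions of the Causal Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (arXiv:2603.24333, 2026), building on work of Forré, emphasizes that each single application of a rule of the causal calculus admits a common version of the conditional kernels involved. These notes ask whether the versions can be chosen once, so that all rules and the chain rule hold together at every point. We call such a choice *strict*. We show that the rules alone can always be satisfied simultaneously. A strict choice exists on every graph, with latent variables and without positivity or continuity, if the observed mechanisms have densities and no observed state space is countably infinite. A single countably infinite variable can make it impossible. Without densities, the Borel–Kolmogorov paradox gives an obstruction that survives every enlargement of the state spaces. We prove that a fully observed DAG admits an obstruction of this lasting kind exactly when it contains a path shaped like the Bell scenario.

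**Contents.** 1 Preliminaries · 2 A motivating question and two examples · 3 Strict causal calculus · 4 Models with densities · 5 General models and Bell paths · 6 Discussion

## 1 Preliminaries

We fix notation for kernels, causal models and separation, following [1, 2, 3]. All spaces are nonempty and standard Borel.

**Definition/Theorem 1.1 (Conditional kernels [4, Theorem 1.25]).** Every Markov kernel $\mathrm K(X,Y\|T)$ factors as $\mathrm K(X|Y\|T)\otimes \mathrm K(Y\|T)$. A first factor is called a **conditional** given $Y$, or a **version**. At each value of $T$, any two versions agree almost surely.

The set on which two kernels agree is Borel. Uniqueness gives the following **tower property**. Let $\mathrm K_1(X,Y\|Z)$ be a conditional of a law $\pi$ given $Z$. Then $\mathrm K_2(X\|Y,Z)$ is a conditional of $\pi$ given $(Y,Z)$ if and only if, for $\pi$-almost every $z$, the kernel $\mathrm K_2(X\|Y,z)$ is a conditional of $\mathrm K_1(X,Y\|z)$ given $Y$.

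**Definition 1.2 (Causal Bayesian network).** An **L-iCBN** $\mathcal M$ consists of:

1. a finite DAG $\mathfrak D$ with parentless input nodes $\mathcal I$, observed nodes $\mathcal V$ and latent nodes $\mathcal L$;
2. a space $\mathcal X_v$ for every node;
3. a **mechanism** $\mathrm P_v(X_v\|X_{\mathsf{Pa}(v)})$ for every $v\in U:=\mathcal V\cup\mathcal L$.

It is a **CBN** if $\mathcal I=\mathcal L=\emptyset$. The law under $\mathsf{do}(X_D)$ is the product of the mechanisms of $U\setminus D$. An **extension** of $\mathcal M$ is a model on the same graph whose spaces contain the old ones as Borel subsets and whose mechanisms are unchanged at old parent values.

**Notation 1.3 (Separation).** Delete the edges into $D\subseteq\mathcal V$ and add a regime node $I_v\to v$ for each $v\in\mathcal V\setminus D$. We write $A\perp_D B\mid C$ if $C\cup D\cup\mathcal I$ d-separates $A$ from $B$ in the resulting graph. For non-latent nodes, this depends only on the observable graph, that is, the latent projection of $\mathfrak D$ [3].

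We use the moralization criterion [5]: $Z$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of the ancestors of $A\cup B\cup Z$.

## 2 A motivating question and two examples

A derivation in Pearl's calculus [6] alternates between the three rules and the chain rule. The same conditional kernel takes part in several steps, and each step may call for a different version of it.

**Definition 2.1 (Systems of versions).** A **system** for $\mathcal M$ assigns to all pairwise disjoint $A,C,D\subseteq\mathcal V$ a version
$$k(A|C\|D)\quad\text{of}\quad \mathrm P_{\mathcal M}(X_A\mid X_C\,\|\,\mathsf{do}(X_D),X_{\mathcal I}),$$
such that $k(A|C\|D)$ is everywhere the marginal of $k(A\cup B|C\|D)$.

The system is **causal** if the following hold at every point, for all pairwise disjoint $A,B,C,D$.

1. If $A\perp_D B\mid C$, then $k(A|B\cup C\|D)=k(A|C\|D)$.
2. If $A\perp_D I_B\mid B\cup C$, then $k(A|C\|B\cup D)=k(A|B\cup C\|D)$.
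3. If $A\perp_D I_B\mid C$, then $k(A|C\|B\cup D)=k(A|C\|D)$.
4. If $C\cup D\cup(\mathcal I\setminus J)$ d-separates $A$ from $J\subseteq\mathcal I$ in the graph of Notation 1.3, then $k(A|C\|D)$ does not depend on $x_J$.

A causal system is **strict** if it also satisfies, at every point, the chain rule
$$k(A\cup B|C\|D)=k(A|B\cup C\|D)\otimes k(B|C\|D).\tag{2.1}$$

The $id$-separation premises of [1, Theorem 3.7] imply the premises above. Rule 4 accounts for the reduced dependence on inputs stated there.

**Motivation 2.2.** *Which causal models have a strict system? If a model has none, does it help to add points that never occur?*

Each identity constrains the choice only on null sets, so one might expect that they can all be arranged. However, interventional laws are prescribed at uncountably many intervention values, and the rules carry these prescriptions from one kernel to another. This produces two different obstructions.

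**Example 2.3 (The Borel–Kolmogorov paradox cannot be chosen away).** Consider
$$b_1\to c_1\leftarrow u\to c_2\leftarrow b_2 .$$
Let $X_u,X_{b_1},X_{b_2}$ be standard normal in $\mathbb R^2$, with density $\varphi$. Let $X_{c_i}\in[0,\pi)$ be the direction of the line through $X_{b_i}$ and $X_u$, taken to be $0$ if these points coincide. Suppose that $k$ is strict, and suppress the intervened set $D=\{b_1,b_2\}$.

By Rule 3, $k(u|c_1)$ does not depend on $x_{b_2}$, and symmetrically for $k(u|c_2)$. Use polar coordinates around $x_{b_i}$. For every $x_{b_i}$ and almost every $\theta$, the measure $k(u|c_i=\theta)$ lives on the line through $x_{b_i}$ with direction $\theta$, where it has density proportional to
$$|x_u-x_{b_i}|\,\varphi(x_u).\tag{2.2}$$
By Fubini's theorem, there are distinct $x_{b_1},x_{b_2}$ such that the direction $\theta$ of the line joining them is non-exceptional for both $i=1,2$.

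Rule 2 gives $k(c_2|u,c_1)=\mathrm P_{c_2}$. By (2.1), $X_{c_2}=\theta$ almost surely under $k(u,c_2|c_1=\theta)$. A second application of (2.1) gives the first equality below, and symmetry gives the second:
$$k(u|c_1=\theta)=k(u|c_1=\theta,c_2=\theta)=k(u|c_2=\theta).$$
But the two densities (2.2) are not proportional. So no strict system exists. The same argument applies to every extension of the model.

It is classical that a conditional law on a curve depends on the family of curves containing it [7]. In this example both conflicting values are forced, and the rules equate them.

**Example 2.4 (A countable variable).** Consider the chain $b\to a\to w\to c$. Let $\mathcal X_b=\mathcal X_c=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\lambda$, and let $X_b\sim\lambda$. Let $\mathcal X_a=\mathcal X_w$ be the set of nonempty finite binary words, with counting measure. Writing $\sqsubset$ for "is a prefix of", take the densities
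$$\begin{aligned}
p(x_a\|x_b)&=\tfrac12 4^{-|x_a|}+\tfrac12 2^{-|x_a|}\,\mathbf 1\{x_a\sqsubset x_b\},\\
p(x_w\|x_a)&=\tfrac12 4^{-|x_w|}+\tfrac12\,\mathbf 1\{x_w=x_a\},\\
p(x_c\|x_w)&=\tfrac12+\tfrac12 2^{|x_w|}\,\mathbf 1\{x_w\sqsubset x_c\}.
\end{aligned}$$
They are strictly positive and continuous, so the model belongs to the class $\mathbb M_c^+$ of [1, Section 5].

Suppose that $k$ is strict. Rule 1 gives $k(a|w,c\|b)=k(a|w\|b)$. Since every word is an atom, this is proportional to $p(x_a\|x_b)p(x_w\|x_a)$ everywhere. Rule 3 gives $k(w|a,c\|b)=k(w|a,c\|\emptyset)$. This is proportional to $p(x_w\|x_a)p(x_c\|x_w)$ for every $x_a$ and every $x_c$ outside one $\lambda$-null set.

Fix such an $x_c$ and put $x_b=x_c$. Let $\pi=k(a,w|c\|b)$ at this point, and let $f(x_a,x_w)$ be the product of the three densities. By (2.1) in both orders, $\pi/f$ is a function of $x_w$ alone and also of $x_a$ alone. Hence it is constant. But $f(x_a,x_a)\ge1/8$ for every prefix $x_a$ of $x_c$, so no multiple of $f$ is a probability distribution.

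One countable variable is enough. Give $X_w$ an additional independent uniform coordinate that $X_c$ ignores. The formula for $k(w|a,c\|b)$ then shows that $\pi$ has a density, and the argument goes through almost everywhere.

Proper conditionals with an improper joint are familiar from Gibbs sampling [8]. Here they are forced inside a proper model.

## 3 Strict causal calculus

We first state the results. We then reduce them to a problem that no longer mentions separation, and compare them with earlier approaches.

### 3.1 Existence results

**Theorem 3.1 (All rules at once).** *Every L-iCBN has a causal system. Given a topological order, the system can be chosen so that (2.1) holds everywhere whenever all nodes of $C$ precede all nodes of $B$.*

**Theorem 3.2 (Models with densities).** *Let $\mathcal M$ be an L-iCBN. Suppose that for every observed node $v$:*

1. *there is a $\sigma$-finite measure $\mu_v$ with $\mathrm P_v(\cdot\|x_{\mathsf{Pa}(v)})\ll\mu_v$ for all parent values;*
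2. *$\mathcal X_v$ is finite or uncountable.*

*Then $\mathcal M$ has a strict system.*

Nothing is assumed about the graph or about the latent and input variables. The theorem covers, for instance, every mixture of finite-valued variables and variables with Lebesgue densities. Examples 2.3 and 2.4 show that neither hypothesis can be dropped. Under the first hypothesis alone, some extension has a strict system: embed the countable spaces in $\mathbb R$ and let the mechanisms treat new parent values like a fixed old one.

For general mechanisms, the answer depends on the graph.

**Definition 3.3 (Bell path).** Consider a path
$$b_1\to c_1\leftarrow\cdots\to c_2\leftarrow b_2,\qquad c_1\ne c_2,$$
whose undisplayed edges are oriented arbitrarily. Let $S$ be the set of its nodes other than $b_1,b_2$. It is a **Bell path** if, for $i=1,2$, the node $c_i$ has no child in $S$ and is the only child of $b_i$ in $S$.

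**Theorem 3.4 (Graphical criterion).** *For a DAG $\mathfrak D$ with all nodes observed, the following are equivalent.*

1. *Every CBN on $\mathfrak D$ has an extension with a strict system.*
2. *Every CBN on $\mathfrak D$ has such an extension with two added points per variable.*
3. *$\mathfrak D$ contains no Bell path.*

*The implication from 3 to 2 also holds with latent and input nodes.*

Complete DAGs have no Bell path. Neither do DAGs in which at most one node has several parents. Example 2.4 shows that added points can be necessary even on a chain.

**Remark 3.5 (Consequences for derivations).** Suppose that an interventional kernel is rewritten as an expression $\Phi$ by Rules 1–3, marginalization and (2.1). On a strict system every step is an equality of functions, so $\Phi$ equals the interventional kernel everywhere. In a model with a strict system, $\Phi$ is therefore correct wherever its own value does not depend on the versions. No positivity condition needs checking at the intermediate steps.

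For the fixing operation of [9] and [1, Section 5], Theorem 3.1 is enough. Let $r$ be fixable after intervening on $D$. Let $L$ and $N$ be its proper descendants and its non-descendants in $\mathcal V\setminus D$, taken in the intervened graph. Fixability gives $L\perp_D I_r\mid N\cup\{r\}$ and $N\perp_D I_r$ [1, Section 5]. Hence, in every model,
$$k(L|N\cup\{r\}\|D)\otimes k(N|\emptyset\|D)=k(L\cup N|\emptyset\|D\cup\{r\})$$
holds everywhere, for all such $D$ and $r$ at once.

### 3.2 Reduction to local families

**Definition 3.6 (Pairs and states).** A **pair** $\Gamma=(F,C)$ consists of disjoint subsets of $U$. Nodes of $F$ are **free**, nodes of $C$ are **conditioned**, and both kinds are **active**.

- The graph $H_\Gamma$ consists of the active nodes and those edges between them whose tail is free.
- The **boundary** is $\partial\Gamma=(C\cup\mathsf{Pa}(F\cup C))\setminus F$.
- A free node is **barren** if it has no active child.
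- The **core** consists of $C$ and the active nodes having a directed path to $C$ through active nodes. It is what remains after repeatedly deleting barren nodes.
- The **blocks** are the connected components of the core in $H_\Gamma$, regarded as pairs. A pair is **irreducible** if it is its own block.

A **state** $s$ is a pair together with a value $x\in\mathcal X_{\partial\Gamma}$. For $W\subseteq F$ and $y\in\mathcal X_W$, **revealing** $W$ gives the state $s[y]$ of the **target** pair $(F\setminus W,C\cup W)$. Conversely, for $W\subseteq C$ we put $\Gamma^W=(F\cup W,C\setminus W)$, so that $\partial\Gamma^W=\partial\Gamma\setminus W$.

**Definition 3.7 (Local families).** A **local family** assigns to every state a probability measure $\kappa(s)$ on $\mathcal X_F$, measurably in $x$, with two properties.

- **(L1)** If the active nodes split into two parts with no edge of $H_\Gamma$ between them, then $\kappa(s)=\kappa(s_1)\times\kappa(s_2)$, where $s_1,s_2$ are the restrictions of $s$.
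- **(L2)** If $v$ is barren, then $\kappa(s)=\mathrm P_v\otimes\kappa(s-v)$, where $s-v$ is the restriction to the other active nodes.

We say that $\kappa$ **updates at** $(s,W)$ if $y\mapsto\kappa(s[y])$ is a conditional of $\kappa(s)$ given $X_W$.

Any choice of kernels on the irreducible pairs extends uniquely to a local family, by
$$\kappa(s)=\bigotimes_{v\in F\setminus\text{core}}\mathrm P_v\ \otimes\prod_{\text{blocks }Q}\kappa(s_Q),\tag{3.1}$$
where the mechanisms are applied in topological order.

Two consequences of (L1) and (L2) will be called **localization**. If the target has a barren node $v$, updating at $(s,W)$ follows from updating at $(s-v,W)$. If $H_\Gamma$ is disconnected, it follows from updating in each component.

**Lemma 3.8.** *Let $\kappa$ be a local family. Define $k(A|C\|D)$ as the $X_A$-marginal of $\kappa$ on the pair $(U\setminus(C\cup D),C)$. Then Rules 1–4 hold everywhere. If $\kappa$ updates at all states without conditioned nodes, then $k$ is a causal system. Identity (2.1) holds at each state $s$ such that $\kappa$ updates at $(s,B)$.*

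*Proof.* Delete barren nodes outside $A$ for as long as possible. Let $R=R(A|C\|D)$ be the union of the remaining components that meet $A$. These are the requisite nodes of Shachter [10]. By (L1) and (L2), $k(A|C\|D)$ is a marginal of $\kappa$ on $(R\setminus C,R\cap C)$.

Each node of $R$ has a directed path to $A\cup C$ inside $R$. Therefore moving nodes outside $R$ into $D$, whether they were free or conditioned, changes neither this pair nor the kernel.

A conditioned inner node of a path in $H_\Gamma$ is a collider, so a moral edge bypasses it. Thus every node of $R$, and every parent of such a node, is joined to $A$ in the moral graph of the ancestors of $A\cup C$ by a path whose other nodes lie in $R\setminus C$. This includes regime and input parents. The moralization criterion now gives:

1. Under the premise of Rule 1, $B$ misses both $R(A|C\|D)$ and $R(A|B\cup C\|D)$. So both kernels equal $k(A|C\|B\cup D)$.
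2. Under the premise of Rule 2, $B$ misses $R(A|B\cup C\|D)$.
3. Under the premise of Rule 3, $B$ misses $R(A|C\|D)$.
4. Under the premise of Rule 4, $J$ has no child in $R(A|C\|D)$.

This proves the rules. For $C=\emptyset$, (3.1) is the interventional law, and the remaining assertions follow from the definition of updating. ∎

*Proof of Theorem 3.1.* The last active node $c$ of an irreducible pair $\Gamma$ is conditioned. By recursion on $|C|$ and (3.1), define $\kappa$ on $\Gamma$ as a conditional, given $X_c$, of $\kappa$ on $\Gamma^{\{c\}}$.

We show by induction on the number of active nodes that $\kappa$ updates at $(s,W)$ whenever $C$ precedes $W\ne\emptyset$. The last active node $v$ is then barren. By localization we may assume that the target has no barren node, so $v\in W$. Revealing $W\setminus\{v\}$ leaves $v$ barren and is covered by localization. By the tower property we may therefore assume $W=\{v\}$.

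Revealing $v$ does not change $H_\Gamma$. If this graph is disconnected, localization applies. Otherwise the target is irreducible, and $\kappa$ updates by construction. Lemma 3.8 finishes the proof. ∎

### 3.3 Why earlier approaches do not suffice

Forré's strong global Markov property gives one common version for each instance of a rule [2, 3], [1, Theorem 3.7]. It does not relate the versions belonging to different instances. Theorem 3.1 makes them coincide.

Gill and Robins [11] and Chen [1, Section 4.2] obtain pointwise statements by selecting continuous versions. By Example 2.4, positive and continuous mechanisms do not guarantee a strict system.

For a single measure, Sokal [12] constructs everywhere compatible conditional probabilities under a countability condition. There are no interventions in that setting, and no rules tying different measures together. For the related problem of composing Bayesian inverses, [13] obtains exact identities by restricting to supports.

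On finite spaces one can perturb each mechanism and pass to the limit. This is the construction behind consistent beliefs [14] and conditional probability systems [15]; see [16] for independence given null events. Step 2 of the next section uses this idea. It deals with normalizing constants that vanish, but not with those that diverge.

## 4 Models with densities

Where Bayes' formula diverges, we place the responsible variables at null points that record the cause. A smaller conditioning problem that sees one such point can then reproduce the same choice.

*Proof of Theorem 3.2.*

**Step 1: reductions.** Write each latent variable as a Borel function of its parents and an independent uniform variable. Substitute these functions into the observed mechanisms, and take the uniform variables as the new latent nodes. This preserves the observable graph, the interventional kernels and both hypotheses.

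We may now assume that each $v\in U$ has a finite or uncountable space and that $\mu_v$ is a probability measure, uniform in the finite case. Choose finite, jointly measurable densities $p_v$ [1, Definition/Theorem 1.4].

Let $U^*\subseteq U$ be the set of nodes with uncountable spaces. For $v\in U^*$, let $\bar p_v$ be the average of $p_v$ over the values of its parents in $U\setminus U^*$. This is a probability density in $x_v$, and it depends only on the coordinates in
$$\sigma(v)=(\{v\}\cup\mathsf{Pa}(v))\cap(U^*\cup\mathcal I).$$
Put $\sigma(S)=\bigcup_{v\in S}\sigma(v)$. There is a constant $M$ with $p_v\le M\bar p_v$ for $v\in U^*$ and $p_v\le M$ otherwise.

**Step 2: regular states.** Call $s$ **regular** if
$$Z_S(s):=\int\prod_{v\in S}\bar p_v\,d\mu_F<\infty$$
for every set $S\subseteq U^*$ of active nodes. For a regular state, expand
$$\prod_{v\in F\cup C}(p_v+t)=\sum_j t^jf_j .$$
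The $f_j$ are nonnegative and $\mu_F$-integrable, and the last one equals $1$. Let $j$ be the first index with $\int f_j\,d\mu_F>0$, and let $\beta(s)$ be the normalization of $f_j\mu_F$.

This measure is the total variation limit, as $t\downarrow0$, of the normalized product. Hence $\beta$ satisfies (L1) and (L2) on regular states.

Now reveal a free node. For $\beta(s)$-almost every value $y$, Fubini's theorem shows that $s[y]$ is regular, that $f_i(y,\cdot)$ has integral zero for $i<j$, and that $f_j(y,\cdot)$ has positive integral. So $\beta(s[y])$ is the conditional law of $\beta(s)$.

**Step 3: defects and their codes.** A **defect** is a triple $g=(S,K,\xi)$ with
$$S\subseteq U^*,\qquad K\subseteq\sigma(S)\cap U^*,\qquad \xi\in\mathcal X_{\sigma(S)\setminus K},$$
such that $\int\prod_{v\in S'}\bar p_v(\xi,\cdot)\,d\mu_K$ is infinite for $S'=S$ and finite for every $S'\subsetneq S$. Two nodes of $K$ are **neighbours** if they lie in a common $\sigma(v)$ with $v\in S$. Connectedness of subsets of $K$ refers to this relation. Minimality of $S$ has three consequences.

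- **(D1)** $K$ is nonempty and connected, and meets $\sigma(v)$ for every $v\in S$. Otherwise the integral is a product of finite factors.
- **(D2)** Every $u\in K$ has a child in $S$. Otherwise $u\in S$ and $\bar p_u$ integrates out.
- **(D3)** If $v\in S\setminus K$, then $\mu_v(\{\xi_v\})=0$. Otherwise the factor $\bar p_v$ is bounded by $1/\mu_v(\{\xi_v\})$.

The defects form a standard Borel space $\mathcal G$. For $v\in U^*$, the space $\mathcal X_v$ is Borel isomorphic to $\mathbb R^2$, and all but countably many vertical lines are null. So there is a Borel injection
$$\iota_v:\{1,2,\dots\}\times\mathcal G\to\mathcal X_v$$
with $\mu_v$-null image. Call $\iota_v(r,g)$ a **code** of **rank** $r$. All other values have rank $0$.

Let $r(g)$ be the least positive integer exceeding the ranks of all coordinates of $\xi$. Define $x^g\in\mathcal X_{\sigma(S)}$ by $x^g_v=\iota_v(r(g),g)$ for $v\in K$, and by $x^g=\xi$ elsewhere.

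Order $\mathcal G$ lexicographically by $(r(g),|S|,-|K|)$, breaking ties with a Borel injection into $\mathbb R$. Using subscripts for the components of a defect, we have:

- **(D4)** If $v\in K_g\cap\sigma(S_h)$ and $x_v^h=x_v^g$, then $h\ge g$.

Indeed, either $v\in K_h$ and $h=g$, or $v\notin K_h$ and $r(h)>r(g)$.

**Step 4: the repair.** For a defect $g$ and a nonempty connected $J\subseteq K$, put $S_J=\{v\in S:\sigma(v)\cap J\ne\emptyset\}$ and
$$T_g(J)=\begin{cases}\sigma(S)\setminus K,&J=K,\\ \big(S_J\cup(\sigma(S_J)\cap K)\big)\setminus J,&J\ne K.\end{cases}$$
Say that $g$ **claims** $J$ in $s$ if $J$ is free, $S_J$ is active, and every $v\in T_g(J)$ is non-free with value $x_v^g$.

The set $T_g(J)\cap K$ consists of the neighbours of $J$ outside $J$. So a claimed set is a component of $K\cap F$. If $J\ne K$, then by (D1) a code on the boundary of $s$ determines $g$. If $J=K$, then $g$ is determined by $S$ and $s$. Each state therefore has finitely many claims, and they depend measurably on $x$.

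We will repeatedly use the following observation.

$(*)$ *When nodes are revealed, claims on sets that remain free persist. Every new claim $(h,J)$ has a revealed node $v\in T_h(J)$, whose value is $x^h_v$.*

Start from $s_0=s$. While $s_{i-1}$ has a claim, let $g_i$ be the least defect making one. Obtain $s_i$ by revealing all sets claimed by $g_i$, with the values $x^{g_i}$. The free set shrinks, so this ends at a state $\hat s=s_m$.

The defects $g_i$ increase strictly. Indeed, by $(*)$ and (D4), every claim in $s_i$ is made by some $h\ge g_i$. A claim by $g_i$ itself would be new, so its set would neighbour a node just revealed. This is impossible, because whole components of $K\cap F$ were revealed.

The state $\hat s$ is regular. Otherwise a minimal $S$ with $Z_S(\hat s)=\infty$ would give a defect claiming all free nodes of $\sigma(S)$. Write $\hat s=s[d]$ and define
$$\kappa(s)=\delta_d\times\beta(\hat s).$$
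This is measurable in $x$.

**Step 5: locality.** For any claim $(g,J)$, the set $J\cup S_J$ is connected in $H_\Gamma$, and only nodes of $\sigma(S_J)$ are inspected. In the situation of (L1), the claims in $s$ are therefore exactly those in its two parts. The repair of $s$ interleaves the repairs of the parts, and (L1) follows from Step 2.

Let $v$ be barren, and suppose that $v\in\sigma(S_J)$ for some claim. Since $v$ has no active child, $v\in S_J\subseteq J\cup T_g(J)$. Since $v$ is free, $v\in J$. But then (D2) gives $v$ a child in $S_J$, which is active. This contradiction shows that $s$ and $s-v$ undergo the same repair, and (L2) follows.

**Step 6: revealing a repaired node.** Suppose that $v$ receives the value $y$ at step $j$, and write $g=g_j$. We show that the repair of $s[y]$ also ends at $\hat s$.

For $i\le j$, every claim in $s_{i-1}[y]$ that is absent from $s_{i-1}$ is made by some $h\ge g$, by $(*)$ and (D4). For $i<j$ we have $g_i<g$, and the claims of $g_i$ persist. So the repair of $s[y]$ reaches $s_{j-1}[y]$, where no defect below $g$ has a claim.

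Let $J\ni v$ be the set claimed by $g$ in $s_{j-1}$. The other claims of $g$ persist. Each component $J'$ of $J\setminus\{v\}$ is now claimed, since $S_{J'}\subseteq S_J$ and $T_g(J')\subseteq T_g(J)\cup\{v\}$. Any newly claimed set of $g$ neighbours $v$, so it is one of these components.

Thus $s_{j-1}[y]$ either equals $s_j$ or is taken to $s_j$ by the next step. Since $X_v=y$ almost surely under $\kappa(s)$, the family updates at $(s,\{v\})$.

**Step 7: revealing any other node.** Let $v$ be free in $\hat s$. We show that, for $\mu_v$-almost every $y$, the repair of $s[y]$ runs through $s_0[y],\dots,s_m[y]$. If $v\notin U^*$, no claim involves $v$ and this is clear. Otherwise exclude the following null sets of values $y$:

- the codes;
- the values $x_v^h$ for which $v\in S_h\setminus K_h$ and a code of $h$ occurs on the boundary of some $s_i$ (finitely many points, null by (D3));
- the values for which $Z_S(s_i)<\infty=Z_S(s_i[y])$ for some $S$ and $i$.

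Let $(h,J)$, with $h=(S,K,\xi)$, be a claim in $s_i[y]$ but not in $s_i$. Then $v\in T_h(J)$ and $y=x^h_v$. The first exclusion gives $v\notin K$. If $J\ne K$, then $v\in S\setminus K$ and another boundary node carries a code of $h$, contrary to the second exclusion. So $J=K$, whence $Z_S(s_i[y])=\infty$. The third exclusion gives $Z_S(s_i)=\infty$.

A minimal $S'\subseteq S$ with $Z_{S'}(s_i)=\infty$ gives a defect $h'=(S',K',\xi')$ with a claim in $s_i$. Here $\xi'$ is a restriction of $\xi$, so $r(h')\le r(h)$. Moreover, either $|S'|<|S|$, or $S'=S$ and $K'=K\cup\{v\}$. Hence $h'<h$, and consequently $i<m$ and $h>g_{i+1}$.

So new claims never alter a step of the repair, and there are none at its end. We obtain $\kappa(s[y])=\delta_d\times\beta(\hat s[y])$ for $\mu_v$-almost every $y$. The law of $X_v$ under $\beta(\hat s)$ is dominated by $\mu_v$, so Step 2 shows that $\kappa$ updates at $(s,\{v\})$.

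By the tower property, $\kappa$ updates at every $(s,W)$. Lemma 3.8 now gives a strict system. ∎

## 5 General models and Bell paths

This section proves Theorem 3.4. The implication from 2 to 1 is trivial.

### 5.1 A Bell path is an obstruction

Suppose that $\mathfrak D$ has a Bell path. Let $C$ be the set of its colliders strictly between $c_1$ and $c_2$, and let $A$ consist of the other nodes strictly between them. Put $D=\mathcal V\setminus S$.

Define a model that ignores all edges off the path and makes all nodes off the path constant. Nodes of $A\cup C\cup\{b_1,b_2\}$ take values in $\mathbb R^2$. A node with no incoming path edge is standard normal. A node with one such edge copies its parent. A node of $C$ is its parent on the side of $c_1$ minus its parent on the side of $c_2$. Finally, $X_{c_i}$ is the direction of the line through the values of its two parents on the path.

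Let $u\in A$ be the path neighbour of $c_1$. The neighbour of $c_2$ in $A$ has the value $X_u-\tau$, where $\tau=\sum_{c\in C}X_c$. Given $X_C$, the variable $X_u$ determines $X_A$ and has a nondegenerate Gaussian law. Conditionally on $X_C$, we thus have Example 2.3 with centres $x_{b_1}$ and $x_{b_2}+\tau$.

The two rules used in that example remain applicable in $\mathfrak D$.

- After intervening on $D\setminus\{b_2\}$, the only proper descendant of $b_2$ is $c_2$. By Rule 3, $k(A|C\cup\{c_1\}\|D)$ does not depend on $x_{b_2}$.
- After intervening on $D$, the node $c_2$ has no children. By Rule 2, $k(c_2|S\setminus\{c_2\}\|D)=\mathrm P_{c_2}$.

The same holds with the indices exchanged. For Lebesgue-almost every $(x_C,x_{b_1},x_{b_2})$, the argument of Example 2.3 gives a contradiction, in any extension. Hence 1 implies 3.

### 5.2 Which observation comes last

Assume from now on that there is no Bell path. Latent and input nodes are allowed. In Example 2.3, each of two observations had to be processed last. The next lemma excludes such a conflict.

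Call a pair **simple** if it has exactly one block and that block has the same boundary as the pair. For an irreducible $\Gamma=(F,C)$, say that $W\subseteq C$ **breaks** $\Gamma$ if $\Gamma^W$ is not simple. The set $C$ breaks $\Gamma$, and the empty set does not.

**Lemma 5.1.** *Every irreducible pair $\Gamma$ has a breaking set $W(\Gamma)$ that is contained in all its breaking sets. This set is disjoint from the core of $\Gamma^{W(\Gamma)}$.*

*Proof.* **Step 1: minimal breaking sets.** Let $W$ be a minimal breaking set and let $w\in W$. Then $\Gamma^{W\setminus\{w\}}$ is simple. If $w$ lay in the core of $\Gamma^W$, the two pairs would have the same core. Freeing $w$ only adds edges and removes $w$ from the boundaries, so $\Gamma^W$ would be simple too. Hence $W$ misses the core of $\Gamma^W$. In particular, the blocks of $\Gamma^W$ are connected in $H_\Gamma$ and contain their parents in $F$.

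Let $Y_w$ consist of $w$ and those non-core nodes of $\Gamma^W$ that have a directed path to $w$ through active nodes. The core of $\Gamma^{W\setminus\{w\}}$ is the core of $\Gamma^W$ together with $Y_w$, and no node of $Y_w$ has a child in the core of $\Gamma^W$. For every block $Q$ of $\Gamma^W$ we claim:

(a) Some node of $Q\cap F$ has a child in $Y_w$.

(b) Some node $b\notin Q\cup Y_w$ has a child in $Y_w$ and no child in $Q$.

Assertion (a) holds because $\Gamma^{W\setminus\{w\}}$ has only one block. If $\Gamma^W$ has a second block, then (a) for that block gives (b). Otherwise there is a node $b\in\partial\Gamma^W\setminus\partial Q$. It is inactive and has no child in $Q$. Since $\Gamma^{W\setminus\{w\}}$ is simple, it has a child in $Y_w$.

**Step 2: two minimal sets give overlapping blocks.** It remains to show that the minimal breaking set is unique. Suppose that $W_1\ne W_2$ are both minimal. Choose a block $Q_1$ of $\Gamma^{W_1}$ meeting $W_2\setminus W_1$. Let $w$ be the first node of $W_1\setminus W_2$ in a topological order, and let $Q_2$ be its block in $\Gamma^{W_2}$. Since $Q_i$ misses $W_i$, neither block contains the other.

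By (a), a directed path leads from $Q_1\cap F$ through $Y_w$ to $w$. Its nodes before $w$ lie in $F\cup(W_1\cap W_2)$, so they are free in $\Gamma^{W_2}$. The path therefore lies in $Q_2$, and $Q_1\cap Q_2\ne\emptyset$. Let $Z$ be a component of this intersection in $H_\Gamma$.

**Step 3: construction of a Bell path.** Since $Q_2$ is connected, an edge of $H_\Gamma$ joins $Z$ to a node $n\in Q_2\setminus Q_1$. Because $Q_1$ is a block, this edge points to $n$, and $n$ is outside the core of $\Gamma^{W_1}$.

Take a directed path $\pi_1$ in $Q_2$ from $n$ to a node $w_1\in C\setminus W_2$. All of $\pi_1$ is outside the core of $\Gamma^{W_1}$. Hence $w_1\in W_1$ and $\pi_1\subseteq Y_{w_1}$, with $Y_{w_1}$ formed for $W_1$.

Apply (b) to $W_1$, $w_1$ and $Q_1$, and follow a directed path from $b$ through $Y_{w_1}$ to $w_1$. Let $b_1$ be its last node before it first meets $\pi_1$. Truncate $\pi_1$ at the first child $c_1$ of $b_1$ on it. Then $b_1\notin Q_1\cup\pi_1$, and neither $b_1$ nor $c_1$ has a child in $Q_1$.

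Construct $\pi_2\subseteq Q_1\setminus Q_2$, $b_2$ and $c_2$ symmetrically. We have $b_1\ne b_2$, since $b_2$ has the child $c_2\in Q_1$. Join $\pi_1$ and $\pi_2$ by a path in $Z$, and attach $b_1$ and $b_2$. As $Z\cup\pi_2\subseteq Q_1$ and $Z\cup\pi_1\subseteq Q_2$, the result is a Bell path. This is a contradiction. ∎

### 5.3 Removing the exceptional states

Define a local family by recursion on $|C|$. On an irreducible $\Gamma$, let $\kappa$ be a conditional, given $X_{W(\Gamma)}$, of $\kappa$ on $\Gamma^{W(\Gamma)}$. Extend by (3.1).

A **domain** $E$ specifies a Borel set of states for each irreducible pair. An arbitrary state lies in $E$ if all its restrictions to blocks do. Call $(s,W)$ **$E$-valid** if $\kappa$ updates at $(s,W)$ and $s[y]\in E$ for $\kappa(s)$-almost every $y$. This is a Borel condition on $s$. Localization and the tower property apply to validity as they do to updating.

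**Lemma 5.2.** *There is a domain $E$ such that $(s,W)$ is $E$-valid for every $s\in E$ and every set $W$ of free nodes.*

*Proof.* Call $E$ **full** if $(s,W(\Gamma))$ is $E$-valid for every irreducible $\Gamma$ and every state $s\in E$ of $\Gamma^{W(\Gamma)}$. By construction, the domain of all states is full.

Call $E$ **$m$-valid** if it is full and every $(s,W)$ is $E$-valid when $s\in E$ has at most $m$ active nodes. This property is preserved by countable intersections. We show by induction on $m$ that every full domain contains an $m$-valid one. The case $m=0$ is trivial, and $m=|U|$ gives the lemma. For the induction step, we may start from an $(m-1)$-valid domain $E$.

**Step 1: pairs that are not simple.** Let $s\in E$ belong to a non-simple pair $\Gamma$ with $m$ active nodes. We show that every $(s,W)$ is $E$-valid. Let $\Delta$ be the target.

If $H_\Gamma$ is disconnected, or if $\Delta$ has a barren node, use localization. Otherwise $\Gamma$, being connected but not irreducible, has a barren node $v$, and $v\in W$. There are two cases.

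- If $H_\Delta$ is disconnected, reveal $W\setminus\{v\}$ and then $v$. The first target has a barren node, and the second step starts from the disconnected graph $H_\Delta$. Localization covers both steps.
- If $H_\Delta$ is connected, then $\Delta$ is irreducible and $W$ breaks it. So $W\supseteq W(\Delta)$. Reveal $W\setminus W(\Delta)$ first. By Lemma 5.1, the target $\Delta^{W(\Delta)}$ has non-core nodes, hence a barren node, and localization applies. Then reveal $W(\Delta)$, using fullness.

**Step 2: simple pairs.** Let $\Gamma$ be simple, with $m$ active nodes and block $Q$. Identify the states of $\Gamma$ with those of $Q$. Given $W$, let $N$ be the Borel set of states $s$ of $\Gamma$ for which $(s,W)$ is not $E$-valid.

The pair $\Gamma^{W(Q)}$ has the same blocks and boundary as $Q^{W(Q)}$, so it is not simple. For each of its states $s'\in E$, Step 1 shows that both $(s',W(Q))$ and $(s',W(Q)\cup W)$ are $E$-valid. By the tower property, $s'[y]\notin N$ for $\kappa(s')$-almost every $y\in\mathcal X_{W(Q)}$. Removing $N$ from the states of $Q$ therefore preserves fullness.

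**Step 3: iteration.** Remove these finitely many sets, and pass to an $(m-1)$-valid subdomain by the induction hypothesis. Repeating this gives $E=E^0\supseteq E^1\supseteq\cdots$. The intersection $E^\infty$ is $(m-1)$-valid.

Let $s\in E^\infty$ have $m$ active nodes. If its pair is simple, then $(s,W)$ is $E^n$-valid for every $n$, and hence $E^\infty$-valid. Otherwise Step 1 applies to $E^\infty$. So $E^\infty$ is $m$-valid. ∎

### 5.4 Adding two points

We finish the proof that 3 implies 2. Take $E$ from Lemma 5.2, and add points $\dagger$ and $\ddagger$ to $\mathcal X_v$ for each $v\in U$. Let every mechanism return $\ddagger$ whenever some parent has an added value.

For a state $s$ of this extension, obtain $s^\circ$ by making inactive all conditioned nodes with value $\ddagger$. Call a block of $s^\circ$ **alive** if its boundary values are old and form a state in $E$, and **dead** otherwise.

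Define $\kappa'(s)$ by formula (3.1) for $s^\circ$. Use $\kappa$ on the alive blocks, set all free nodes of dead blocks to $\dagger$, and use the extended mechanisms outside the core. This is a local family. We check that it updates when one free node $v$ is revealed.

1. **The node $v$ lies in an alive block.** The core and the other blocks are unchanged. By validity, the block almost surely falls into alive blocks, which carry the correct conditional law.

2. **The node $v$ lies in a dead block.** Its value is $\dagger$. Each piece into which the block falls contains $v$ or a child of $v$, so it is dead. The law of the other variables is unchanged.

3. **The node $v$ lies outside the core.** Let $Y$ consist of $v$ and the non-core nodes of $s^\circ$ having a directed path to $v$ through active nodes.

   Suppose that some parent of $Y$ is non-free with an added value, or is free in a dead block. Then $X_v=\ddagger$ almost surely. Revealing this value makes $v$ inactive, and changes neither the blocks nor the law of the other variables.

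   Otherwise, restrict $s^\circ$ to $Y$ and the blocks containing a free parent of $Y$. This gives a state $s'\in E$ of the original model. Revealing $v$ turns $s'$ into a single block and leaves the other blocks unchanged. By validity of $(s',\{v\})$, the new block is almost surely alive and carries the correct conditional law.

In each case the remaining non-core nodes are generated by the same mechanisms before and after. So $\kappa'$ updates at every single node, and by the tower property at every set. Lemma 3.8 gives a strict system, which proves Theorem 3.4. ∎

## 6 Discussion

Chen [1] distinguishes equality for a common version, almost-sure equality for arbitrary versions, and pointwise equality for continuous versions. Strictness is a fourth notion: pointwise equality for one choice of versions that serves every derivation. The rules of the causal calculus never obstruct it by themselves. The difficulty comes from combining them with the freedom to condition in any order.

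Densities remove this difficulty on every graph, provided no observed space is countably infinite. For arbitrary mechanisms, with extensions allowed, the Bell path is the exact obstruction on fully observed DAGs.

A strict system depends on the whole model, and not only on its observational law. Its existence therefore gives no identification at points where a formula depends on the versions, in agreement with [1, Examples 2.2 and 2.3].

Two questions remain open here. With latent variables and without densities, we have shown only that the absence of Bell paths in the full DAG is sufficient, and an exact criterion on the observable graph is missing. We have also not classified the DAGs on which every model has a strict system without any extension. By Example 2.4, that class is strictly smaller than the class in Theorem 3.4.
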